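# A Factorization Proof of Preference Convergence under Adaptive Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Active Preference Querying for Offline-to-Online Reinforcement Learning* bounds the squared prediction error of a Bradley–Terry model fitted to adaptively chosen comparisons. Its proof, like the shorter standard analysis of maximum likelihood, controls a divergence and then converts it into squared error. We give a proof that uses no divergence and no conversion. The likelihood ratio of a binary label splits into two factors with means $1+g$ and $1-g$, where $g$ is the prediction error, so the squared error appears through the identity $(1+g)(1-g)=1-g^2$. Markov's inequality on the assumed cover then gives the theorem. The proof is self-contained, adds no assumption, and recovers the explicit constant of the original bound. It also gives the usual $\tilde O(1/n)$ rate of maximum likelihood in place of $\tilde O(1/\sqrt n)$.

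## 1 Introduction

In offline-to-online preference-based reinforcement learning, a reward model is fitted to $n_{\rm off}$ logged comparisons and $n_{\rm on}$ comparisons chosen by the learner. Later queries depend on earlier labels, so the $n=n_{\rm off}+n_{\rm on}$ samples are dependent. Theorem 1 of Anonymous (2026), which we call the source paper, shows that the squared prediction error of the fitted model is nevertheless

$$\tilde O\Big(C_{\rm cov}\sqrt{(d_{\rm eff}+\log(1/\delta))/n}\Big)$$

with probability $1-\delta$. Here $d_{\rm eff}$ measures the size of the reward class, and $C_{\rm cov}$ measures the mismatch between the training and evaluation comparisons.

The source proof establishes uniform convergence of the log-loss by the Azuma–Hoeffding inequality, identifies the excess risk with a Kullback–Leibler (KL) divergence, and applies Pinsker's inequality. The simplest earlier route we know takes the square root of the likelihood ratio, bounds a Hellinger distance, and compares that distance with total variation. Both routes pass through a quantity that does not occur in the theorem.

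This paper asks: ***Can the squared prediction error be read directly from the likelihood ratio?***

It can, if the two factors of the Bernoulli likelihood $p^y(1-p)^{1-y}$ are normalized separately. We contribute the following.

(i) **An exact factorization.** The likelihood ratio equals $VW\prod_i(1-e_i)$, where $V$ and $W$ are positive with mean one and $e_i$ is the mean squared error under the law of the $i$-th query (Lemma 1).

(ii) **A simpler proof.** The theorem follows from this identity, $1-x\le e^{-x}$, Markov's inequality, and rounding to the cover. Appendices A.1 and A.2 contain the whole proof, which relies on none of the works cited below.

(iii) **The full statement.** Queries may be arbitrarily adaptive, the class may be infinite, and the evaluation distribution may depend on the data (Theorem 1). The explicit bound of the source paper follows for every $n$ (Corollary 1).

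## 2 Related Work

**Maximum likelihood through the Hellinger distance.** The square-root argument is classical (Barron & Cover, 1991; Wong & Shen, 1995; Zhang, 2006), and Foster et al. (2024, Proposition B.1) give a recent self-contained treatment with covers. Agarwal et al. (2020) prove a version for adaptively collected data. The $1/n$ rate is known from this literature, and we do not claim it as new. We also keep its outer structure: apply Markov's inequality to finitely many models, then use that the estimator fits at least as well as the truth.

**Preference learning.** Zhan et al. (2023) analyze maximum likelihood for offline preferences with general reward classes. Wu & Sun (2023, Lemma D.10) use a sequential maximum-likelihood bound with bracketing numbers. Nan et al. (2026, Lemma B.22) give a direct square-root proof for adaptive binary preferences, with a finite class and the error measured at the realized queries. That direct argument, extended to conditional query laws and covers, is our benchmark for simplicity.

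**Splitting a likelihood ratio.** The identity $r=\min(r,1)\max(r,1)$ underlies the textbook proofs of the Le Cam and Bretagnolle–Huber inequalities (Bretagnolle & Huber, 1979; Tsybakov, 2009, Section 2.4). For a binary label, our split is this one. Those proofs recombine the factors by Cauchy–Schwarz, whereas we turn each factor into its own martingale.

**Products of two martingales.** The closest identity we know is in Vovk's treatment of Jeffreys's law (Vovk, 2023, Theorem 5.1). It expresses the product of two capital processes, one betting against each of two forecasters, through Hellinger integrals. Lemma 1 has a similar form, but its normalizers contain the squared error itself. To our knowledge, this factorization and its use for maximum likelihood have not appeared before.

## 3 Background

**The Bradley–Terry model.** Let $s(x)=1/(1+e^{-x})$. Each parameter $\phi\in\Phi$ assigns a real utility $\bar R_\phi(\sigma)$ to each trajectory segment $\sigma$. For a comparison $z=(\sigma^A,\sigma^B)$, the model of Bradley & Terry (1952) prefers $\sigma^A$ with probability

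$$p_\phi(z)=s(\Delta_\phi(z)),\qquad \Delta_\phi(z)=\bar R_\phi(\sigma^A)-\bar R_\phi(\sigma^B).$$

The true probability $p^\star(z)$ has the same form for an unknown utility. All these probabilities therefore lie in $(0,1)$.

**Problem setting.** The samples $(z_i,y_i)$, with $y_i\in\{0,1\}$, are adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$. Let $q_i$ be the conditional law of $z_i$ given $\mathcal F_{i-1}$. The training distribution is the random measure $\rho=\frac1n\sum_{i=1}^n q_i$, written $\rho^U_{n_{\rm off},n_{\rm on}}$ in the source paper. Offline samples are the special case $q_i=\rho_{\rm off}$ and need no separate treatment.

The estimator $\hat\phi$ minimizes the empirical log-loss over $\Phi$. Equivalently, it maximizes the likelihood ratio

$$\mathrm{LR}(\phi)=\prod_{i=1}^n\left(\frac{p_\phi(z_i)}{p^\star(z_i)}\right)^{y_i}\left(\frac{1-p_\phi(z_i)}{1-p^\star(z_i)}\right)^{1-y_i}.$$

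It is evaluated under a distribution $\rho_{\rm on}$ that may depend on the data.

## 4 The Likelihood-Ratio Factorization

**One label.** Suppose $y\sim\mathrm{Bern}(p^\star)$ and a model predicts $p=p^\star+g$. Its likelihood ratio is $ab$, where

$$a=\Big(\frac{p}{p^\star}\Big)^{y},\qquad b=\Big(\frac{1-p}{1-p^\star}\Big)^{1-y}.$$

The means of the two factors are

$$\mathbb E\,a=p+(1-p^\star)=1+g,\qquad \mathbb E\,b=p^\star+(1-p)=1-g.$$

Hence $ab$ is $1-g^2$ times a product of two variables of mean one.

**Many labels.** Multiplying over the samples gives two products of mean one, and Markov's inequality keeps both from being large. The remaining factor decays exponentially in the cumulative squared error. A model with a large error is therefore unlikely to fit the labels as well as the truth does.

## 5 Theoretical Analysis

**Setup.** Define

$$e_i(\phi)=\int (p_\phi-p^\star)^2\,dq_i,\qquad \mathrm{Err}(\phi)=\frac1n\sum_{i=1}^n e_i(\phi)=\int(p_\phi-p^\star)^2\,d\rho .$$

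The assumptions are those of the source paper, with its density-ratio bound written as an inequality between measures.

**Assumption 1 (Coverage).** *For a constant $C_{\rm cov}<\infty$, almost surely $\rho_{\rm on}(A)\le C_{\rm cov}\,\rho(A)$ for all measurable $A$.*

**Assumption 2 (Label model, realizability, and boundedness).**

- *(a) Given $\mathcal F_{i-1}$ and $z_i$, the label $y_i$ has law $\mathrm{Bern}(p^\star(z_i))$.*
- *(b) For some fixed $\phi^\star\in\Phi$, almost surely $p_{\phi^\star}=p^\star$ holds $\rho$-almost everywhere.*
- *(c) $|\bar R_\phi(\sigma)|\le B$ for all $\phi$ and $\sigma$.*

**Assumption 3 (Finite complexity).** *For some $d_{\rm eff},C_0\ge1$ and each $\eta\in(0,1]$, there is a fixed set $\Phi_\eta\subseteq\Phi$ of size at most $(C_0/\eta)^{d_{\rm eff}}$ such that every $\phi\in\Phi$ has a $\psi\in\Phi_\eta$ with $\sup_z|\Delta_\phi(z)-\Delta_\psi(z)|\le\eta$.*

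For adaptive queries, the calculation of Section 4 takes the following form.

**Lemma 1 (Factorization).** *Under Assumption 2(a), for each fixed $\phi$ there are positive random variables $V_\phi,W_\phi$ with $\mathbb EV_\phi=\mathbb EW_\phi=1$ and*

$$\mathrm{LR}(\phi)=V_\phi W_\phi\prod_{i=1}^n\big(1-e_i(\phi)\big).\tag{1}$$

For $\delta\in(0,1)$, put

$$L=d_{\rm eff}\log(C_0n)+\log(2/\delta),\qquad \beta_n=\frac{2L+3/2}{n}.$$

**Theorem 1 (Finite-sample preference convergence).** *Under Assumptions 1, 2(a,b) and 3, with probability at least $1-\delta$, we have $\mathrm{Err}(\hat\phi)\le\beta_n$ and*

$$\mathbb E_{z\sim\rho_{\rm on}}\big[|p_{\hat\phi}(z)-p^\star(z)|^2\big]\le C_{\rm cov}\min\big\{\beta_n,\sqrt{\beta_n}\big\}.\tag{2}$$

**What Theorem 1 recovers.** Since $d_{\rm eff}\ge1$ and $2\log2+3/2<3$,

$$\beta_n\le\big(2\log(C_0n)+3\big)\,\frac{d_{\rm eff}+\log(1/\delta)}{n_{\rm off}+n_{\rm on}}.$$

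The $\sqrt{\beta_n}$ bound in (2) is therefore Theorem 1 of the source paper, and the $\beta_n$ bound is the faster rate. Neither depends on $B$. Boundedness is needed only to compare with the explicit constant in Appendix A.4 of that paper.

**Corollary 1 (The explicit bound).** *If Assumption 2(c) also holds, then with probability at least $1-\delta$,*

$$\mathrm{Err}(\hat\phi)\le\varepsilon_n:=\log(1+e^{2B})\sqrt{\frac{L}{2n}}+\frac2n,$$

*and the left side of (2) is at most $C_{\rm cov}\,\varepsilon_n$.*

**Comparison with earlier proofs.** All three arguments in Table 1 use the cover, the optimality of $\hat\phi$, and coverage. They differ in how they connect likelihood to squared error.

*Table 1: Ingredients of the three proofs.*

| | Source proof | Square-root proof | This proof |
|---|---|---|---|
| Quantity controlled first | KL divergence | Hellinger distance | the squared error |
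| Conversion to squared error | Pinsker's inequality | Hellinger–total variation inequality | none |
| Tail bound | Azuma–Hoeffding | Markov | Markov |
| Uses the bound $B$ | yes | no | no |
| Rate, up to logarithms | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |

In the notation of Section 4, the square-root proof must estimate the nonlinear moment

$$\mathbb E\sqrt{ab}=\sqrt{pp^\star}+\sqrt{(1-p)(1-p^\star)}$$

in terms of $g^2$. Our proof has no such estimate. The two moments it needs are exactly $1+g$ and $1-g$, and Lemma 1 is proved by equalities alone.

**Scope.** Coverage is used only in the last step, one realization at a time. As in the source paper, $C_{\rm cov}$ may thus be replaced by the smallest constant valid for the realized distributions. The bound is still linear in $C_{\rm cov}$, so a query rule that lowers this constant by some factor lowers the bound by the same factor.

## 6 Conclusion

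For binary preferences, the squared prediction error appears exactly when the two factors of the likelihood ratio are normalized. This proves the preference-convergence theorem for adaptive queries with Markov's inequality as the only tail bound and with no divergence inequality.

## 7 Limitations

The square-root proof is already short. We remove its intermediate distance and its comparison inequality, but the saving in length is modest, and using two products costs a factor $2$ inside the logarithm.

A remark in the source paper, separate from its theorem, treats estimators whose empirical loss is within $\epsilon_{\rm erm}$ of the minimum. For these, $\log\mathrm{LR}(\hat\phi)\ge-n\epsilon_{\rm erm}$, and our proof gives $\mathrm{Err}(\hat\phi)\le\beta_n+\epsilon_{\rm erm}$. That remark has the slower statistical term $\varepsilon_n$ but the smaller optimization term $\epsilon_{\rm erm}/2$.

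## References

Alekh Agarwal, Sham Kakade, Akshay Krishnamurthy, and Wen Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *Advances in Neural Information Processing Systems*, 2020.

Anonymous. Active preference querying for offline-to-online reinforcement learning. Submitted to ICLR 2027, 2026.

Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Ralph A. Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3/4):324–345, 1952.

Jean Bretagnolle and Catherine Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

Dylan J. Foster, Adam Block, and Dipendra Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

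Tianlong Nan, Xiaopeng Li, Christian Kroer, and Tianyi Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vladimir Vovk. Logic of subjective probability. arXiv:2309.01173, 2023.

Wing Hung Wong and Xiaotong Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23(2):339–362, 1995.

Runzhe Wu and Wen Sun. Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554, 2023.

Wenhao Zhan, Masatoshi Uehara, Nathan Kallus, Jason D. Lee, and Wen Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

Tong Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210, 2006.

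# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 1

*Proof.* Fix $\phi$. Write $g_i=p_\phi(z_i)-p^\star(z_i)\in(-1,1)$ and $e_i=e_i(\phi)=\mathbb E[g_i^2\mid\mathcal F_{i-1}]<1$. We have $\mathrm{LR}(\phi)=\prod_i a_ib_i$, where

$$a_i=\left(\frac{p_\phi(z_i)}{p^\star(z_i)}\right)^{y_i},\qquad b_i=\left(\frac{1-p_\phi(z_i)}{1-p^\star(z_i)}\right)^{1-y_i}.$$

Thus (1) holds with

$$V_\phi=\prod_{i=1}^n\frac{a_i}{1+g_i},\qquad W_\phi=\prod_{i=1}^n\frac{b_i\,(1+g_i)}{1-e_i}.$$

Given $\mathcal F_{i-1}$ and $z_i$, the mean of $a_i$ is $p_\phi(z_i)+1-p^\star(z_i)=1+g_i$, and the mean of $b_i$ is $p^\star(z_i)+1-p_\phi(z_i)=1-g_i$. The $i$-th factors of $V_\phi$ and $W_\phi$ therefore have conditional means $1$ and $(1-g_i^2)/(1-e_i)$. Averaging over $z_i$ shows that both have mean $1$ given $\mathcal F_{i-1}$. They are positive and $\mathcal F_i$-measurable, so the tower property gives $\mathbb EV_\phi=\mathbb EW_\phi=1$. $\square$

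### A.2 Proof of Theorem 1

*Proof. Step 1 (Markov's inequality on the cover).* By Lemma 1 and Markov's inequality, each of the variables $V_\psi,W_\psi$ with $\psi\in\Phi_{1/n}$ exceeds $e^L$ with probability at most $e^{-L}$. There are at most $2(C_0n)^{d_{\rm eff}}=\delta e^L$ of them, so with probability at least $1-\delta$ none does. On this event, (1) and $1-x\le e^{-x}$ give

$$n\,\mathrm{Err}(\psi)\le 2L-\log\mathrm{LR}(\psi)\qquad\text{for all }\psi\in\Phi_{1/n}.$$

*Step 2 (rounding).* For $p\in[0,1]$, the functions $\log s$, $\log(1-s)$ and $(s-p)^2$ have derivatives $1-s$, $-s$ and $2(s-p)s(1-s)$. These are bounded in absolute value by $1$, $1$ and $1/2$. Moving every logit by at most $1/n$ thus changes $\log\mathrm{LR}$ by at most $1$ and $n\,\mathrm{Err}$ by at most $1/2$. By Assumption 3, on the same event,

$$n\,\mathrm{Err}(\phi)\le 2L+\tfrac32-\log\mathrm{LR}(\phi)\qquad\text{for all }\phi\in\Phi.\tag{3}$$

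*Step 3 (the estimator).* Let $S=\{z:p_{\phi^\star}(z)\ne p^\star(z)\}$. Realizability gives $\Pr(z_i\in S)=\mathbb E\,q_i(S)\le n\,\mathbb E\,\rho(S)=0$. Hence $\mathrm{LR}(\hat\phi)\ge\mathrm{LR}(\phi^\star)=1$ almost surely, and (3) yields $\mathrm{Err}(\hat\phi)\le\beta_n$. Since $\mathrm{Err}(\hat\phi)\le1$, also $\mathrm{Err}(\hat\phi)\le\sqrt{\beta_n}$. By Assumption 1, the left side of (2) is at most $C_{\rm cov}\,\mathrm{Err}(\hat\phi)$. $\square$

### A.3 Proof of Corollary 1

*Proof.* All logits of the class lie in $[-2B,2B]$, and $s$ is $\frac14$-Lipschitz. So $|p_{\hat\phi}-p_{\phi^\star}|\le B$, and realizability gives $\mathrm{Err}(\hat\phi)\le B^2$. On the event of Theorem 1,

$$\mathrm{Err}(\hat\phi)\le\min\Big\{B^2,\frac{2L}{n}\Big\}+\frac{3}{2n}\le 2B\sqrt{\frac{L}{2n}}+\frac{3}{2n}\le\varepsilon_n,$$

using $\min\{u,v\}\le\sqrt{uv}$ and $2B\le\log(1+e^{2B})$. Assumption 1 then gives the bound under $\rho_{\rm on}$. $\square$
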